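# The Christoffel–Darboux Formula for Random Normal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all planar measures, with infinite support and a finite exponential moment, whose polynomial kernels satisfy a Christoffel–Darboux formula of first order. They are the mixtures of explicit measures carried by the trajectories of a Möbius flow. Apart from degenerate cases, which are rotation invariant up to a Möbius map and a polynomial factor, each of these normal matrix models reduces exactly to a Hermitian one, for every matrix size.

For a linear potential on a wedge, the partition function is an explicit multiple of that of the six-vertex model with domain wall boundary conditions. For area measure on a bounded domain between two circular arcs, we find the free energy up to $o(1)$. This proves, for these domains, a conjecture of Johansson and Viklund.

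**Contents.** 1 Introduction · 2 Definitions and Known Facts · 3 The Gaussian Potential · 4 Identities for the Kernel of General Weights · 5 Reduction to Hermitian Matrices · 6 Linear Potential on a Wedge · 7 Asymptotics of the Partition Function on a Lens · A Estimates for Meixner–Pollaczek Polynomials

## 1 Introduction

The normal matrix model owes much of its interest to the link with conformal maps found by P. Wiegmann and A. Zabrodin [22], which P. Elbau and G. Felder [8] made rigorous. Its eigenvalues are governed by orthogonal polynomials, as in the Hermitian model. But multiplication by $z$ is no longer symmetric, and the classical Christoffel–Darboux formula is lost.

In 2013, R. Riser [21] found a substitute for Gaussian potentials: a first order differential operator, applied to the kernel, leaves only the last two orthonormal polynomials. He used it to prove bulk and edge universality for these potentials. The method was refined by S.-Y. Lee and Riser [18], and S.-S. Byun, Lee and M. Yang [4] obtained a related identity in the presence of a point charge.

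Edge universality for analytic potentials with regular droplets has since been proved by H. Hedenmalm and A. Wennman [9] and by J. Cronvall and Wennman [6], without such identities. Exactly solvable models have remained rare. Beyond rotation invariant weights, the main examples are the Hermite, Laguerre and Gegenbauer weights attached to ellipses [7, 20, 1], and models with point charges such as [2]. Ordinary recurrences offer little hope for more: for area measure on a smooth bounded simply connected domain, a finite recurrence forces an ellipse [13].

We ask which weights have an identity of Riser's type, and what the identity means. The answer is an infinite dimensional class, which contains all weights on a line and all weights of [21]. Outside degenerate cases, the identity comes from the three-term recurrence of a Hermitian model hidden in the planar one.

The paper is arranged as follows. Chapter 2 fixes the setting: measures have a finite exponential moment, and the differential operators have order at most one. Chapter 3 shows the mechanism for the Gaussian potential.

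Chapters 4 and 5 contain the main results. Theorem 4.2 shows that the identity holds exactly when the measure has a prescribed density along the trajectories of a Möbius flow. Its distribution across the trajectories is free. In the nondegenerate case, Theorem 5.2 expresses the orthogonal polynomials and the partition function through those of an explicit measure on $\mathbb R$. It also shows that the trajectories occupied by the eigenvalues are conditionally independent, given the eigenvalues of this Hermitian model. This extends a theorem of E. Kostlan [16] beyond rotation invariance.

In Chapter 6 we take a linear potential on a wedge. The hidden model is then the one that P. Zinn-Justin [23] extracted from the Izergin–Korepin determinant. The six-vertex weights become the side lengths of a triangle, and a wedge of $60^\circ$ counts alternating sign matrices (Theorem 6.2). We also obtain two planar integrals of Selberg type (Theorem 6.4).

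In Chapter 7 we take area measure on a lens. K. Johansson and F. Viklund [12] found the $\log n$ term of the free energy for domains with corners, and conjectured that the next term converges. Theorem 7.2 proves this for lenses and gives the limit. We do not treat other domains with corners.

Some ingredients are known. On a single trajectory, our reduction is the Fourier correspondence between tridiagonal differentiation matrices and real orthogonal polynomials; see H. T. Koelink [15], and A. Iserles and M. Webb [10]. For concentric circles, A. Orlov and T. Shiota [19] reduced normal matrix partition functions to discrete ones by Schur function expansions.

## 2 Definitions and Known Facts

### 2.1 Weights and Orthogonal Polynomials

**Definition 2.1.** A *weight* is a positive Borel measure $\mu$ on $\mathbb C$ with infinite support such that $\int e^{\varepsilon|z|}d\mu<\infty$ for some $\varepsilon>0$. We put $\langle f,g\rangle=\int\bar fg\,d\mu$. The monic orthogonal polynomials are $q_k$, their squared norms are $h_k(\mu)$, and $p_k=q_k/\sqrt{h_k}$. The kernel is
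$$K_n(z,w)=\sum_{k<n}p_k(z)\overline{p_k(w)} .$$

**Definition 2.2.** With $\Delta(z)=\prod_{i<j}(z_j-z_i)$, the partition function is
$$Z_n(\mu)=\frac1{n!}\int|\Delta(z)|^2\prod_{j=1}^nd\mu(z_j)=\prod_{k<n}h_k(\mu).$$
The *ensemble* of $\mu$ is the probability measure proportional to $|\Delta|^2d\mu^{\otimes n}$.

We use the same notation for other measures with finite moments. For a measure on $\mathbb R$, the ensemble is a Hermitian matrix model and $Z_n$ is a Hankel determinant.

### 2.2 Christoffel–Darboux Formulas

Let $A=v(z)\frac d{dz}+u(z)$, where $v$ and $u$ are holomorphic on some disc. We always assume that $A$ is not multiplication by a constant. Put
$$\mathcal D_AK_n=\Big(v(z)\partial_z+\overline{v(w)}\partial_{\bar w}+u(z)+\overline{u(w)}\Big)K_n=\sum_{k<n}\Big(Ap_k(z)\overline{p_k(w)}+p_k(z)\overline{Ap_k(w)}\Big).\tag{2.1}$$

**Definition 2.3.** A weight has a *Christoffel–Darboux formula with operator $A$* if, for infinitely many $n$, the function $\mathcal D_AK_n$ is a linear combination of the products $p_j(z)\overline{p_k(w)}$ with $j,k\in\{n-1,n\}$.

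**Remark 2.4.** The classical formula on $\mathbb R$ has $A=iz$. Using different operators $A$ and $B$ in the two variables gives no further weights. Indeed, by the Hermitian symmetry of $K_n$, the property in Definition 2.3 then holds for both $A+B$ and $i(A-B)$.

### 2.3 Some Classical Weights on the Line

We take the following from [14, Sections 9.4 and 9.7]. Let $\lambda,\lambda'>0$. For the weight $|\Gamma(\lambda+is)|^2ds$,
$$h_k/h_{k-1}=\tfrac14k(k+2\lambda-1).\tag{2.2}$$
For the weight $|\Gamma(\lambda+is)\Gamma(\lambda'+is)|^2ds$, with $S=2\lambda+2\lambda'>1$,
$$\frac{h_k}{h_{k-1}}=\frac{k(k+2\lambda-1)(k+2\lambda'-1)(k+S-2)}{4(2k+S-3)(2k+S-1)}.\tag{2.3}$$

For $0<\varphi<\pi$ let
$$\omega(s)=|\Gamma(1+is)|^2e^{(2\varphi-\pi)s}=\frac{\pi s}{\sinh\pi s}\,e^{(2\varphi-\pi)s}.\tag{2.4}$$
Its orthogonal polynomials are the Meixner–Pollaczek polynomials $M_k$, defined by
$$\sum_{k\ge0}M_k(s)x^k=(1-e^{i\varphi}x)^{-1+is}(1-e^{-i\varphi}x)^{-1-is}.\tag{2.5}$$
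The leading coefficient of $M_k$ is $(2\sin\varphi)^k/k!$, and
$$\int M_k^2\,\omega\,ds=\frac{\pi(k+1)}{2\sin^2\varphi},\qquad h_k(\omega)=\frac{2\pi\,k!\,(k+1)!}{(2\sin\varphi)^{2k+2}}.\tag{2.6}$$

## 3 The Gaussian Potential

Both main ideas can be seen in the weight of [21]. After scaling, it is $d\mu=e^{-(1-t)x^2-(1+t)y^2}dx\,dy$, where $z=x+iy$ and $0\le t<1$. Put $A=\frac d{dz}-(1-t)z$. For polynomials $f$ and $g$,
$$\big(\bar f\,Ag+\overline{Af}\,g\big)e^{-(1-t)x^2}=\partial_x\big(\bar fg\,e^{-(1-t)x^2}\big).$$
So $A$ is skew-symmetric on each horizontal line separately. Since it raises degrees by one, its matrix in the basis $(p_k)$ is tridiagonal, and the sum (2.1) telescopes. This is the first identity of [21]. The dependence of the weight on $y$ played no role.

On the line $\operatorname{Im}z=y$, multiplication by $e^{-(1-t)z^2/2}$ turns $A$ into $d/dx$. The Fourier transform then turns $-iA$ into multiplication by a real variable $s$. The constant $1$ becomes a function whose squared modulus is proportional to the normal density with mean $-(1-t)y$ and variance $(1-t)/2$.

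Averaging over $y$ gives the centred normal law of variance $(1-t)/(1+t)$. Up to the factor $\mu(\mathbb C)$, the polynomials $(-iA)^k1$ therefore have the same Gram matrix as the monomials $s^k$ have for this law. In particular we recover $h_k=k!\,(1-t^2)^{-k}\mu(\mathbb C)$.

## 4 Identities for the Kernel of General Weights

### 4.1 Trajectories

Let
$$v(z)=v_2z^2+v_1z+v_0,\qquad u(z)=u_1z+u_0.\tag{4.1}$$
A *trajectory* is a solution of $\dot z=v(z)$ that stays in $\mathbb C$ for all real $t$, taken up to a shift of $t$. Along it we define
$$m(t)=\exp\int_0^tu(z(\tau))\,d\tau .$$

**Definition 4.1.** A trajectory $\xi$ is *admissible* in the following three cases, and then carries a probability measure $\mu_\xi$.

- (a) It is a point $z_0$ with $\operatorname{Re}u(z_0)=0$. Then $\mu_\xi=\delta_{z_0}$.
- (b) It has least period $T>0$, and $|m(T)|=1$. Then $\mu_\xi$ is the normalized image of $|m|^2dt$ on $[0,T)$.
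- (c) It is injective, and $m\in L^2(\mathbb R)$. Then $\mu_\xi$ is the normalized image of $|m|^2dt$ on $\mathbb R$.

If $v\not\equiv0$, its flow $\phi_t$ is a one-parameter group of Möbius maps. In a suitable Möbius coordinate it is $\zeta\mapsto\zeta+t$ or $\zeta\mapsto e^{ct}\zeta$. Hence there is a curve $\Xi$ such that $(\xi,t)\mapsto\phi_t(\xi)$ is a diffeomorphism from $\Xi\times\mathbb R$, or from $\Xi\times\mathbb R/T\mathbb Z$, onto the sphere without the fixed points. We label trajectories by points of $\Xi$ and by fixed points. The admissible ones form a Borel set $\mathcal T$.

If $v\equiv0$, then $\mathcal T$ is the line $\operatorname{Re}u=0$.

### 4.2 The Classification

**Theorem 4.2 (Classification).** *For a weight $\mu$ and an operator $A$ as in Section 2.2, the following are equivalent.*

1. *$\mu$ has a Christoffel–Darboux formula with operator $A$.*
2. *$v$ and $u$ have the form (4.1), and $\langle f,Ag\rangle+\langle Af,g\rangle=0$ for all polynomials $f,g$.*
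3. *$v$ and $u$ have the form (4.1), and $\mu=\int_{\mathcal T}\mu_\xi\,d\nu(\xi)$ for a finite positive measure $\nu$.*

*In this case, for every $n\ge1$ and with $\rho_n=\langle p_n,Ap_{n-1}\rangle$,*
$$\mathcal D_AK_n(z,w)=\rho_n\,p_n(z)\overline{p_{n-1}(w)}+\bar\rho_n\,p_{n-1}(z)\overline{p_n(w)} .\tag{4.2}$$

After an affine change of $z$ and multiplication of $A$ by a real number, the possibilities are as follows. Here $m$ is a multiple of $\exp\int(u/v)\,dz$, and $c,c'$ are constants, restricted by admissibility.

| $v$ | trajectories | $m$ |
|---|---|---|
| $0$ | points of one line | modulus $1$ |
| $1$ | parallel lines | $e^{cz^2+c'z}$ |
| $z$ | rays | $z^ce^{c'z}$ |
| $iz$ | concentric circles | $z^ce^{c'z}$ |
| $z^2$ | mutually tangent circles | $z^ce^{c'/z}$ |
| $1-z^2$ | circular arcs from $-1$ to $1$ | $(1-z)^c(1+z)^{c'}$ |
| $i(1-z^2)$ | circles of Apollonius | $(1-z)^c(1+z)^{c'}$ |
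| $e^{i\theta}(1-z^2)$, $\theta\notin\frac\pi2\mathbb Z$ | double spirals | $(1-z)^c(1+z)^{c'}$ |

The remaining field, $e^{i\theta}z$ with $\theta\notin\frac\pi2\mathbb Z$, gives no weight, because $m$ is never square integrable along its spirals.

### 4.3 Proof of the Classification

*Proof of 1 ⇒ 2.* Let $n\ge3$ be as in Definition 2.3. By (2.1), the function $\sum_{k<n}Ap_k(z)\overline{p_k(w)}$ is a polynomial in $z$ of degree at most $n$, for each $w$. The $p_k$ are linearly independent, so each $Ap_k$ with $k<n$ is such a polynomial.

Hence $u=A1$ and $v=Az-zu$ are polynomials. Moreover,
$$Az^{n-1}=z^{n-2}\big((n-1)v+zu\big),$$
so $(n-1)v+zu$ has degree at most two. Using two values of $n$ gives (4.1).

For $j,k\le n-2$, the coefficient of $p_j(z)\overline{p_k(w)}$ in (2.1) is $\langle p_j,Ap_k\rangle+\langle Ap_j,p_k\rangle$. It vanishes by assumption, and $n$ can be taken arbitrarily large. ∎

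*Proof of 2 ⇒ 1 and of (4.2).* The operator $A$ is skew-symmetric and raises degrees by at most one. Therefore
$$Ap_k=\rho_{k+1}p_{k+1}+i\rho_k'p_k-\bar\rho_kp_{k-1},$$
with $\rho'_k$ real and $p_{-1}=0$. The sum (2.1) telescopes to (4.2). ∎

For the other implications let $L=v\partial+\bar v\bar\partial+2\operatorname{Re}u$. Since $L(\bar fg)=\bar f\,Ag+\overline{Af}\,g$, skew-symmetry means that
$$\int LF\,d\mu=0\tag{4.3}$$
for every polynomial $F$ in $z$ and $\bar z$. Along a trajectory,
$$\frac d{dt}\Big(F(z(t))\,|m(t)|^2\Big)=LF(z(t))\,|m(t)|^2 .$$
It follows that, for $\xi\in\mathcal T$ and smooth $F$,
$$\int LF\,d\mu_\xi=0\quad\text{whenever }F,\,LF\in L^1(\mu_\xi).\tag{4.4}$$
In case (c), this holds because an integrable function with integrable derivative vanishes at $\pm\infty$. In case (b) it follows from periodicity. In case (a) we have $LF(z_0)=0$.

*Proof of 3 ⇒ 2.* For $\nu$-almost every $\xi$, all moments of $\mu_\xi$ are finite. Integrating (4.4) gives (4.3). ∎

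*Proof of 2 ⇒ 3.* The function
$$(k_1,k_2)\mapsto\int Le^{i(k_1x+k_2y)}d\mu$$
is holomorphic in a tube around $\mathbb R^2$, because $\mu$ has an exponential moment. By (4.3) its Taylor series at $0$ vanishes, so it vanishes identically. Fourier inversion now gives (4.3) for all $F\in C_c^\infty(\mathbb C)$.

If $v\equiv0$, this says that $\mu$ is carried by the line $\operatorname{Re}u=0$, as required. So assume $v\not\equiv0$.

Consider a coordinate box in the variables $(\xi,t)$ that is contained in $\mathbb C$. There $LF=|m|^{-2}\partial_t(|m|^2F)$. Thus the measure $|m|^{-2}\mu$ has zero derivative in $t$, and
$$d\mu=|m_\xi(t)|^2\,dt\,d\nu_0(\xi)\tag{4.5}$$
in the box, for a locally finite positive measure $\nu_0$.

If $v_2\ne0$, one orbit of the flow passes through $\infty$. We claim that it has no mass. On each of its components in $\mathbb C$, (4.5) shows that $\mu$ is a constant multiple of $|m|^2dt$. Such a component reaches $\infty$ at a finite time $t_0$, where $z(t)$ has a simple pole. Near $t_0$, therefore, $|m|^2$ is comparable to a power of $|t-t_0|$. Then $|z|^k|m|^2$ is not integrable for large $k$, and the constant must be zero.

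On the union of the other nonconstant orbits, (4.5) holds globally; in the periodic case we first lift $\mu$ to $t\in\mathbb R$. In the nonperiodic case, finiteness of $\mu$ gives $m_\xi\in L^2$ for $\nu_0$-almost every $\xi$. In the periodic case, periodicity of the lift gives $|m_\xi(T)|=1$ almost everywhere. So the restriction $\mu'$ of $\mu$ to $\{v\ne0\}$ is a mixture of the measures $\mu_\xi$.

By (4.4), $\mu'$ satisfies (4.3) for $F\in C_c^\infty$. Hence so does $\mu-\mu'$, which consists of atoms at zeros of $v$. At such a zero, $LF=2F\operatorname{Re}u$. So atoms occur only where $\operatorname{Re}u=0$, that is, at admissible points. ∎

### 4.4 Area Measure

**Corollary 4.3.** *Area measure on a bounded Jordan domain $D$ has a Christoffel–Darboux formula if and only if $D$ is invariant under a nontrivial one-parameter group of Möbius maps.*

*Proof.* Suppose there is a formula. Then $v\not\equiv0$, since $D$ does not lie in a line. By Theorem 4.2, the support $\overline D$ is the closure of a union of trajectories. So $\overline D$ and its interior $D$ are invariant under $\phi_t$.

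Conversely, let $D$ be invariant under the flow of $v$. Then the maps $f\mapsto\phi_t'\cdot f\circ\phi_t$ preserve the inner product. Differentiating at $t=0$ shows that $v\frac d{dz}+v'$ is skew-symmetric on polynomials. ∎

## 5 Reduction to Hermitian Matrices

In this chapter $\mu$, $A$ and $\nu$ are as in Theorem 4.2.

### 5.1 The Hermitian Partner

**Definition 5.1.** For $\xi\in\mathcal T$ we define a probability measure $\sigma_\xi$ on $\mathbb R$, following the cases of Definition 4.1.

- (a) Here $m(t)=e^{ist}$ with $s$ real. We put $\sigma_\xi=\delta_s$.
- (b) Here $m(t)=\sum_kc_ke^{is_kt}$, with real frequencies $s_k=s_0+2\pi k/T$. We take $\sigma_\xi$ proportional to $\sum_k|c_k|^2\delta_{s_k}$.
- (c) We take $\sigma_\xi$ proportional to $|\hat m(s)|^2ds$, where $\hat m(s)=\int m(t)e^{-ist}dt$.

The *Hermitian partner* of $\mu$ is $\sigma=\int\sigma_\xi\,d\nu(\xi)$.

In particular, if $\mu$ is given by (4.5) and the trajectories are not closed, Plancherel's theorem gives
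$$d\sigma=\frac1{2\pi}\Big(\int|\hat m_\xi(s)|^2\,d\nu_0(\xi)\Big)ds.\tag{5.1}$$
In (4.5) and (5.1) we may replace $m_\xi$ by any nonzero multiple, adjusting $\nu_0$ accordingly.

The coefficient of $z^n$ in $A^n1$ is
$$\kappa_n=\prod_{k<n}(kv_2+u_1).$$
We call $A$ *nondegenerate* if $\kappa_n\neq0$ for all $n$.

**Theorem 5.2 (Reduction).** *Let $A$ be nondegenerate, and let $P_n$ be the monic orthogonal polynomials of $\sigma$. For every $n$ the following hold.*

1. *$q_n=i^n\kappa_n^{-1}P_n(-iA)1$ and $h_n(\mu)=|\kappa_n|^{-2}h_n(\sigma)$.*
2. *$Z_n(\mu)=Z_n(\sigma)\prod_{k<n}|\kappa_k|^{-2}$.*
3. *Let $\nu(d\xi\mid s)$ be the conditional law of $\xi$ given $s$ under $\sigma_\xi(ds)\,\nu(d\xi)$. Draw $s_1,\dots,s_n$ from the ensemble of $\sigma$, and then draw $\xi_j$ from $\nu(\cdot\mid s_j)$, independently. Then $(\xi_1,\dots,\xi_n)$ has the law of the trajectories through the points $z_1,\dots,z_n$ of the ensemble of $\mu$.*

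*Proof.* Put $e_k=(-iA)^k1$. This polynomial has degree $k$ and leading coefficient $(-i)^k\kappa_k$. Along a trajectory,
$$\frac d{dt}\big(m(t)f(z(t))\big)=m(t)\,Af(z(t)).$$
Hence $m(t)\,e_k(z(t))=(-i\,d/dt)^km(t)$.

For almost every $\xi$, all moments of $\mu_\xi$ are finite, so in case (c) all derivatives of $m$ are in $L^2$. Plancherel's theorem, or Parseval's in case (b), gives
$$\int\bar e_je_k\,d\mu_\xi=\int s^{j+k}\,d\sigma_\xi .\tag{5.2}$$
In case (a) this is immediate.

Integrating (5.2) over $\xi$ shows that $P\mapsto P(-iA)1$ is an isometry from the polynomials in $L^2(\sigma)$ onto those in $L^2(\mu)$. It preserves degrees. This proves 1 and 2.

For 3, note that $|\det(e_{k-1}(z_j))_{j,k=1}^n|=|\Delta(z)|\prod_{k<n}|\kappa_k|$. Expand the determinant and its conjugate, and apply (5.2) in each variable. We get
$$\prod_{k<n}|\kappa_k|^2\int|\Delta(z)|^2\prod_jd\mu_{\xi_j}(z_j)=\int\Delta(s)^2\prod_jd\sigma_{\xi_j}(s_j).$$
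Up to normalization, the two sides are the densities of the two laws in 3 with respect to $\nu^{\otimes n}$. ∎

**Remark 5.3.** Let $d\mu=|e^{az}|^2d\mu_0$ be a weight, with $a\ne0$ and $\mu_0$ rotation invariant. This includes the point charge model of [2] and the Laguerre weight of [20]. With $A=iz(\frac d{dz}+a)$ we find
$$\sigma=\sum_{k\ge0}\frac{|a|^{2k}}{k!^2}\Big(\int|z|^{2k}d\mu_0\Big)\delta_k ;$$
compare [19]. As $a\to0$, the points $s_j$ freeze at $0,\dots,n-1$, and part 3 becomes Kostlan's description of the moduli by independent variables [16].

### 5.2 The Degenerate Case

**Proposition 5.4.** *If $A$ is degenerate, then its flow is Möbius conjugate to the rotations, and $|f|^2\mu$ is invariant under the flow for some nonzero polynomial $f$.*

*Proof.* Suppose $Nv_2+u_1=0$. Then $v\not\equiv0$, since $A$ is not a constant. The operator $A$ preserves the polynomials of degree at most $N$ and is skew-symmetric on them. So it has an eigenvector $f$ with imaginary eigenvalue.

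It follows that $|m(t)f(z(t))|$ is constant along each trajectory. As $f$ has finitely many zeros and $|f|^2\mu$ is finite, almost every trajectory is closed or a point. Closed trajectories must occur, since $\mu$ has infinite support, so the flow is conjugate to the rotations. On each closed trajectory, $|f|^2\mu_\xi$ is a multiple of $dt$. ∎

## 6 Linear Potential on a Wedge

### 6.1 The Partner

**Proposition 6.1.** *Let $\lambda>0$, and let $\eta\neq0$ be a finite positive measure with compact support in $(-\frac\pi2,\frac\pi2)$. In polar coordinates let $d\mu=r^{2\lambda-1}e^{-r\cos\theta}dr\,d\eta(\theta)$. Then $\mu$ has a Christoffel–Darboux formula with $A=2z\frac d{dz}+2\lambda-z$. Moreover $h_n(\mu)=h_n(\sigma)$ for all $n$, where*
$$d\sigma=\frac{4^{\lambda-1}}\pi\,\big|\Gamma(\lambda+\tfrac{is}2)\big|^2\Big(\int e^{-\theta s}d\eta(\theta)\Big)ds.\tag{6.1}$$

*Proof.* The trajectories are $z=e^{2t+i\theta}$, and we may take $m=r^\lambda e^{-z/2}$. Then $d\mu=2|m|^2dt\,d\eta$. Euler's integral gives
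$$\hat m(s)=\tfrac12(2e^{-i\theta})^{\lambda-is/2}\,\Gamma(\lambda-\tfrac{is}2).$$
So (5.1) becomes (6.1). Since $|\kappa_n|=1$, Theorems 4.2 and 5.2 give the rest. ∎

As in [21], one integration recovers the kernel from the right side of (4.2):
$$K_n(z,w)\,e^{-(z+\bar w)/2}=\frac12\int_0^1r^{2\lambda-1}e^{-r(z+\bar w)/2}\,(\mathcal D_AK_n)(rz,rw)\,dr .$$
To see this, differentiate $r^{2\lambda}e^{-r(z+\bar w)/2}K_n(rz,rw)$ with respect to $r$.

### 6.2 The Six-Vertex Model

Let $Z_n^{\rm 6V}(a,b,c)$ be the partition function of the six-vertex model on the $n\times n$ grid with domain wall boundary conditions. It is a homogeneous polynomial of degree $n^2$. The value $Z_n^{\rm 6V}(1,1,1)$ is the number of $n\times n$ alternating sign matrices [17].

We use the Izergin–Korepin formula [11], in the form given in [23] and [3, (1.7)–(1.16)]. Let $|\delta|<\gamma<\frac\pi2$, and put $a_0=\sin(\gamma-\delta)$, $b_0=\sin(\gamma+\delta)$ and $c_0=\sin2\gamma$. Then
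$$Z_n^{\rm 6V}(a_0,b_0,c_0)=\frac{(a_0b_0)^{n^2}}{\prod_{k<n}k!^2}\;Z_n\Big(e^{\delta s}\,\frac{\sinh\frac{(\pi-2\gamma)s}2}{\sinh\frac{\pi s}2}\,ds\Big).\tag{6.2}$$

**Theorem 6.2.** *Let $\zeta_1,\zeta_2$ have real part $1$, with $\operatorname{Im}\zeta_1>\operatorname{Im}\zeta_2$, and let $W=\{x\zeta_1+y\zeta_2:x,y>0\}$. Then*
$$\frac1{n!}\int_{W^n}|\Delta(z)|^2\prod_je^{-\operatorname{Re}z_j}d^2z_j=Z_n^{\rm 6V}\big(|\zeta_1|,|\zeta_2|,|\zeta_1-\zeta_2|\big)\prod_{k<n}k!^2 .\tag{6.3}$$
*Consequently, for all complex $a,b,c$, writing $x_{ij}=x_i-x_j$ and $y_{ij}=y_i-y_j$,*
$$Z_n^{\rm 6V}(a,b,c)=\frac{c^n}{n!\prod_{k<n}k!^2}\int_{\mathbb R_+^{2n}}\prod_{i<j}\Big(a^2x_{ij}^2+(a^2+b^2-c^2)x_{ij}y_{ij}+b^2y_{ij}^2\Big)\prod_je^{-x_j-y_j}dx_jdy_j .\tag{6.4}$$

*Proof.* Write $W=\{|\arg z+\delta|<\frac\pi2-\gamma\}$, with $|\delta|<\gamma<\frac\pi2$. Apply Proposition 6.1 with $\lambda=1$ and with $\eta$ equal to Lebesgue measure on this interval of angles. We have
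$$|\Gamma(1+\tfrac{is}2)|^2=\frac{\pi s/2}{\sinh(\pi s/2)},\qquad\int e^{-\theta s}d\eta=\frac2s\,e^{\delta s}\sinh\frac{(\pi-2\gamma)s}2 .$$
So $\sigma$ is exactly the measure in (6.2).

Next, $|\zeta_1|=1/b_0$ and $|\zeta_2|=1/a_0$, while
$$|\zeta_1-\zeta_2|=\cot(\gamma+\delta)+\cot(\gamma-\delta)=\frac{c_0}{a_0b_0}.$$
The three lengths are therefore $(a_0,b_0,c_0)/(a_0b_0)$, and (6.3) follows by homogeneity.

Call these lengths $a,b,c$ and substitute $z=x\zeta_1+y\zeta_2$. Then $\operatorname{Re}z=x+y$, $d^2z=c\,dx\,dy$, and
$$|z|^2=a^2x^2+(a^2+b^2-c^2)xy+b^2y^2 .$$
This gives (6.4) for these triples. Both sides are homogeneous polynomials of degree $n^2$, and every triangle is similar to one of ours. So (6.4) holds on an open subset of $\mathbb R^3$, and hence identically. ∎

**Remark 6.3.** The disordered phase, $|a^2+b^2-c^2|<2ab$, is the range in which $a,b,c$ form a triangle. The equilateral triangle gives the alternating sign matrices.

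The theorem also explains an exponent. P. Bleher and V. Fokin [3, Theorem 1.4] proved that in this phase $Z_n^{\rm 6V}$ is asymptotic to $Ce^{fn^2}$, for constants $C$ and $f$, times $n$ to the power
$$\frac1{12}-\frac{2\gamma^2}{3\pi(\pi-2\gamma)}=\frac1{12}-\frac16\Big(\alpha+\frac1\alpha-2\Big).$$
Here $\pi\alpha=\pi-2\gamma$ is the opening of our wedge. The second term is precisely the contribution of one corner in the Coulomb gas formula [12, Theorem 1.3].

### 6.3 Two Integrals of Selberg Type

**Theorem 6.4.** *Let $d\mu=(\operatorname{Re}z^\ell)^\beta e^{-\operatorname{Re}z}d^2z$ on the wedge $|\arg z|<\frac\pi{2\ell}$. Then, for $k\geq1$,*
$$\frac{h_k(\mu)}{h_{k-1}(\mu)}=\begin{cases}4k(k+\beta)&\text{if }\ell=2,\ \beta>-1,\\[6pt]k(k+2\beta)\,\dfrac{9(k+\beta)^2-1}{4(k+\beta)^2-1}&\text{if }\ell=3,\ \beta>-\frac12.\end{cases}$$
*In particular, for $\beta>-1$,*
$$\int_{\mathbb R_+^{2n}}\prod_{i<j}(x_{ij}^2+y_{ij}^2)\prod_j(x_jy_j)^\beta e^{-x_j-y_j}dx_jdy_j=\prod_{k<n}2^k(k+1)!\,\Gamma(\beta+1)\,\Gamma(\beta+k+1).$$

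*Proof.* Use Proposition 6.1 with $\lambda=1+\ell\beta/2$ and $d\eta=\cos^\beta(\ell\theta)\,d\theta$, and put $s=2\ell x$. Cauchy's beta integral is
$$\int_{-\pi/2}^{\pi/2}e^{-2x\theta}\cos^\beta\theta\,d\theta=\frac{\pi\,\Gamma(\beta+1)}{2^\beta\,|\Gamma(1+\frac\beta2+ix)|^2}.$$
By Gauss's multiplication formula, $|\Gamma(\lambda+i\ell x)|^2$ is a constant multiple of $\prod_{j=1}^\ell|\Gamma(\frac\beta2+\frac j\ell+ix)|^2$. The factor with $j=\ell$ cancels in (6.1). In the variable $x$, the measure $\sigma$ is thus proportional to
$$\prod_{j=1}^{\ell-1}\big|\Gamma(\tfrac\beta2+\tfrac j\ell+ix)\big|^2dx .$$
Multiplying (2.2) or (2.3) by $4\ell^2$ gives the stated ratios.

For the integral, take $\ell=2$ and $z=(x+y)+i(x-y)$. Then $\operatorname{Re}z^2=4xy$ and $|z|^2=2(x^2+y^2)$. The weight $(xy)^\beta e^{-x-y}$ on the quadrant therefore has ratios $2k(k+\beta)$, and its mass is $\Gamma(\beta+1)^2$. ∎

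For $\beta=0$, the two Hermitian partners are those identified by F. Colomo and A. Pronko [5] at the free fermion and ice points.

## 7 Asymptotics of the Partition Function on a Lens

### 7.1 Exact Formula and Asymptotics

For $-\pi<\theta_1<\theta_2<\pi$ let
$$D=\Big\{\tanh\tfrac{t+i\theta}2:\ t\in\mathbb R,\ \theta_1<\theta<\theta_2\Big\}.$$
Up to similarity, these are all bounded domains between two circular arcs, one possibly straight, with the same two endpoints. We call them *lenses*, whether or not they are convex. Both interior angles equal $\pi\alpha=\theta_2-\theta_1$. Put
$$\alpha'=2-\alpha,\qquad\varphi=\frac{\pi-\theta_2}{\alpha'}\in(0,\pi),\qquad f_\alpha(s)=\log\frac{\sinh(\pi s)\,\sinh(\pi\alpha s/\alpha')}{\sinh^2(\pi s/\alpha')}.$$
Since $\alpha+\alpha'=2$, the function $f_\alpha$ is a Schwartz function.

The capacity of $D$ is
$$\operatorname{cap}(D)=\frac1{\alpha'\sin\varphi}.$$
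Indeed, in the variable $\tau=t+i\theta$ the exterior of $D$ is the strip $\theta_2<\theta<\theta_1+2\pi$. Its conformal radius at $i\pi$ is $2\alpha'\sin\varphi$, and $z\sim2/(\tau-i\pi)$ near that point.

We write $Z_n(D)$ for the partition function of area measure on $D$.

**Proposition 7.1.** *With $\omega$ as in (2.4),*
$$Z_n(D)=\frac{\pi^n}{n!}\operatorname{cap}(D)^{n(n+1)}\,\frac{Z_n(e^{f_\alpha}\omega)}{Z_n(\omega)} .$$

*Proof.* Take $v=\frac12(1-z^2)$ and $u=v'=-z$. Then $|\kappa_k|=(k+1)!/2^k$. The trajectories are the curves of constant $\theta$, and we may take
$$m=v(z)=\tfrac12\cosh^{-2}\tfrac{t+i\theta}2 .$$
Area measure is $|m|^2dt\,d\theta$. Shifting the contour to the real line gives $\hat m(s)=2\pi s\,e^{-\theta s}/\sinh\pi s$. By (5.1),
$$d\sigma=\frac{2\pi s\,\sinh(\pi\alpha s)}{\sinh^2\pi s}\,e^{-(\theta_1+\theta_2)s}\,ds .$$
The image of $\sigma$ under $s\mapsto\alpha's$ is $2\alpha'^{-2}e^{f_\alpha}\omega\,ds$. Theorem 5.2 and (2.6) therefore give
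$$h_k=\frac\pi{k+1}\,(\alpha'\sin\varphi)^{-2k-2}\,\frac{h_k(e^{f_\alpha}\omega)}{h_k(\omega)} .$$
Multiply over $k<n$. ∎

Let $\psi=\Gamma'/\Gamma$. For a real Schwartz function $f$, write $f[s,s']=\frac{f(s)-f(s')}{s-s'}$ and
$$E(f)=\frac1{8\pi^2}\iint f[s,s']^2\,ds\,ds'-\frac1\pi\int f(s)\operatorname{Re}\psi(1+is)\,ds .$$

**Theorem 7.2.** *For every lens $D$ as above, as $n\to\infty$,*
$$\log Z_n(D)=\log\frac{\pi^n}{n!}+n(n+1)\log\operatorname{cap}(D)-\frac13\Big(\alpha+\frac1\alpha-2\Big)\log(2n\sin\varphi)+E(f_\alpha)+o(1).$$

The coefficient of $\log n$ agrees with [12, Theorem 1.3]. The convergence of the next term is the assertion about $Z_n$ in [12, Conjecture 1.8], in the case of lenses. The half-disc corresponds to $\alpha=\frac12$ and $\varphi=\frac\pi3$.

We derive the theorem from the following analogue of the strong Szegő theorem.

**Proposition 7.3.** *For $0<\varphi<\pi$ and every real Schwartz function $f$,*
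$$\log\frac{Z_n(e^f\omega)}{Z_n(\omega)}=\frac{\log(2n\sin\varphi)}\pi\int f\,ds+E(f)+o(1).$$

*Proof of Theorem 7.2.* For $a>0$ we have $\int_{\mathbb R}\log(1-e^{-2\pi a|s|})\,ds=-\pi/(6a)$. Hence
$$\frac1\pi\int f_\alpha\,ds=-\frac16\Big(1+\frac{\alpha'}\alpha-2\alpha'\Big)=-\frac13\Big(\alpha+\frac1\alpha-2\Big).$$
Now combine Propositions 7.1 and 7.3. ∎

### 7.2 Proof of Proposition 7.3

For $0\le\tau\le1$, let $\Pi_n^\tau$ be the orthogonal projection in $L^2(\mathbb R)$ onto
$$\{e^{\tau f/2}\sqrt\omega\,P:\ \deg P<n\}.$$
We use the same symbol for its kernel. Put $\Lambda_n(\tau)=\log Z_n(e^{\tau f}\omega)$. Its first two derivatives are the mean and the variance of $\sum f(s_j)$ in the corresponding determinantal ensemble:
$$\Lambda_n'(0)=\int f(s)\,\Pi_n^0(s,s)\,ds,\qquad\Lambda_n''(\tau)=\frac12\iint\big(f(s)-f(s')\big)^2\,\Pi_n^\tau(s,s')^2\,ds\,ds'.$$
We find the asymptotics of both.

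**Step 1: a form of the kernel.** Let $k_n^\tau$ be a unit vector in the range of $\Pi_n^\tau$ that is orthogonal to all elements with $P(-i)=0$. It is unique up to a phase. Put $F_n^\tau=(s-i)k_n^\tau$. Then the classical Christoffel–Darboux formula takes the de Branges form
$$\Pi_n^\tau(s,s')=\frac{\operatorname{Im}\big(F_n^\tau(s)\overline{F_n^\tau(s')}\big)}{s-s'} .\tag{7.1}$$

To check this, let $w=e^{\tau f}\omega$, with orthonormal polynomials $p_j$ and off-diagonal recurrence coefficient $a_n$. The vector $k_n^\tau$ is the normalized reproducing kernel at $-i$. Thus, up to a phase,
$$F_n^\tau=a_nN^{-1/2}\sqrt w\,\big(p_{n-1}(i)\,p_n-p_n(i)\,p_{n-1}\big),\qquad N=a_n\operatorname{Im}\big(p_n(i)\overline{p_{n-1}(i)}\big).$$
The numerator in (7.1) is then $a_n\sqrt{w(s)w(s')}\,\big(p_n(s)p_{n-1}(s')-p_{n-1}(s)p_n(s')\big)$, as required.

For $\tau=0$, (2.5) gives $M_n(i)=(n+1)e^{in\varphi}$. By (2.6) we may therefore take
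$$F_n^0=e^{in\varphi}\sqrt{\frac{n\,\omega}{\pi(n+1)}}\,\Big(M_n-\frac{n+1}n\,e^{i\varphi}M_{n-1}\Big).\tag{7.2}$$
Define
$$\Psi_n(s)=s\log(2n\sin\varphi)-\arg\Gamma(1+is),\qquad U_n=e^{i\Psi_n}.$$
Lemma A.1 and the identity $\sin(x+\varphi)-e^{i\varphi}\sin x=e^{-ix}\sin\varphi$ give
$$F_n^0=\pi^{-1/2}U_n+O(n^{-1/2})\qquad\text{for }|s|\le\varepsilon\log n.\tag{7.3}$$
The derivative of the error obeys the same bound.

**Step 2: the mean.** By (7.1) and (7.3), for $|s|\le\varepsilon\log n$,
$$\Pi_n^0(s,s)=\frac1\pi\Psi_n'(s)+O(n^{-1/2}\log n).$$

For the remaining $s$, take the imaginary part of $e^{-in\varphi}F_n^0$ in (7.2). This gives $\omega M_{n-1}^2\sin^2\varphi\le\pi|F_n^0|^2$. Since $\int|F_n^0|^2(1+s^2)^{-1}ds=1$ for every $n$, (2.6) yields
$$\int\frac{\Pi_n^0(s,s)}{1+s^2}\,ds\le\sum_{k<n}\frac2{k+1}=O(\log n).$$
As $f$ decays faster than any power, the region $|s|>\varepsilon\log n$ contributes $o(1)$, both to $\Lambda_n'(0)$ and to $\int f\Psi_n'$. Therefore
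$$\Lambda_n'(0)=\frac1\pi\int f(s)\big(\log(2n\sin\varphi)-\operatorname{Re}\psi(1+is)\big)\,ds+o(1).\tag{7.4}$$

**Step 3: limits of the projections.** Let $\Pi_-$ be the orthogonal projection onto the Hardy space $H_-^2$ of the lower half-plane. Its kernel is $\frac12\delta(s-s')+\frac1{2\pi i}\,{\rm p.v.}\frac1{s-s'}$. Regarding functions as multiplication operators, we can write (7.1) as
$$\Pi_n^0=\pi\Big(F_n^0\,\Pi_-\overline{F_n^0}-\overline{F_n^0}\,\Pi_-F_n^0\Big).$$

Let $\phi$ be continuous with compact support. By (7.3), in $L^2$,
$$\sqrt\pi\,\overline{F_n^0}\,U_n\phi\to\phi,\qquad\sqrt\pi\,F_n^0U_n\phi-U_n^2\phi\to0 .$$
Also $\Pi_-U_n^2\phi\to0$, because the Fourier transform of $U_n^2\phi$ is a fixed $L^2$ function translated to $+\infty$. Testing against two such functions shows that $U_n^*\Pi_n^0U_n\to\Pi_-$ weakly. All these operators are orthogonal projections, so the convergence is strong.

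Fix $\tau$ and put $g=e^{\tau f/2}$, which is bounded above and below by positive constants. We have
$$\Pi_n^\tau=g\,\Pi_n^0\big(\Pi_n^0\,g^2\,\Pi_n^0+1-\Pi_n^0\big)^{-1}\Pi_n^0\,g,$$
and the inverses are uniformly bounded. Hence $U_n^*\Pi_n^\tau U_n$ converges strongly to the orthogonal projection onto $gH_-^2$.

Let $G$ be an outer function in the lower half-plane with $|G|=g$ on $\mathbb R$, and put $\vartheta=g/G$. Then $|\vartheta|=1$ and $gH_-^2=\vartheta H_-^2$. So the limiting projection is $\vartheta\,\Pi_-\bar\vartheta$.

**Step 4: the variance.** Put $k(s)=\pi^{-1/2}(s-i)^{-1}$. By (7.3), $U_n^*k_n^0\to k$ locally uniformly. Both have norm one, so the convergence also holds in $L^2$.

The vector $\Pi_n^\tau g^{-1}k_n^0$ has the orthogonality property that defines $k_n^\tau$. It is nonzero, since its inner product with $gk_n^0$ equals $1$. By Step 3,
$$U_n^*\,\Pi_n^\tau g^{-1}k_n^0\longrightarrow\vartheta\,\Pi_-\big(k/\overline G\big)=\vartheta k\big/\overline{G(-i)} .$$
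The last equality holds because $k$ is a multiple of the reproducing kernel of $H_-^2$ at $-i$. After normalizing and choosing the phases, we obtain
$$\|k_n^\tau-U_n\vartheta k\|_{L^2}\to0.\tag{7.5}$$

By (7.1),
$$\Lambda_n''(\tau)=\frac12\iint f[s,s']^2\,\Big(\operatorname{Im}\big(F_n^\tau(s)\overline{F_n^\tau(s')}\big)\Big)^2ds\,ds' .$$
A Schwartz function satisfies $|f[s,s']|\le C\,|s-i|^{-1}|s'-i|^{-1}$. Since $\|k_n^\tau\|=1$, this shows that $\Lambda_n''(\tau)\le C^2/2$ for all $n$ and $\tau$.

The same bound, together with (7.5), allows us to replace $F_n^\tau$ by $\pi^{-1/2}U_n\vartheta$, with an error $o(1)$. The squared imaginary part then becomes
$$\pi^{-2}\sin^2\big((s-s')\log(2n\sin\varphi)+\chi(s,s')\big),$$
where $\chi$ is real and does not depend on $n$. By the Riemann–Lebesgue lemma,
$$\Lambda_n''(\tau)\longrightarrow\frac1{4\pi^2}\iint f[s,s']^2\,ds\,ds'.\tag{7.6}$$

Finally,
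$$\Lambda_n(1)-\Lambda_n(0)=\Lambda_n'(0)+\int_0^1(1-\tau)\,\Lambda_n''(\tau)\,d\tau .$$
The proposition follows from (7.4), (7.6) and dominated convergence. ∎

## A Estimates for Meixner–Pollaczek Polynomials

We need Darboux's asymptotics with some uniformity in $s$.

**Lemma A.1.** *There is $\varepsilon=\varepsilon(\varphi)>0$ such that, for $k\in\{n-1,n\}$ and uniformly for real $|s|\le\varepsilon\log n$,*
$$\sqrt{\omega(s)}\,M_k(s)=\frac{\sin\big((k+1)\varphi-\Psi_n(s)\big)}{\sin\varphi}+O(n^{-1/2}).$$
*The derivative of the error is also $O(n^{-1/2})$.*

*Proof.* Let $s$ be complex, with $|\operatorname{Im}s|\le\frac14$ and $|s|\le\log n$. All constants depend only on $\varphi$. Put $c_\pm=(1-e^{\mp2i\varphi})^{-1\mp is}$. Let $R(x)$ be the right side of (2.5) minus
$$c_+(1-e^{i\varphi}x)^{-1+is}+c_-(1-e^{-i\varphi}x)^{-1-is}.$$

The function $R$ is holomorphic in the disc $|x|<2$ cut along the two segments $[1,2]\,e^{\pm i\varphi}$. The leading singularities have been removed, so in this region
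$$|R(x)|\le Ce^{C|s|}\,|x-e^{i\varphi}|^{-1/4}\,|x-e^{-i\varphi}|^{-1/4}.$$
Apply Cauchy's formula along the boundary of the cut disc. The coefficient of $x^k$ in $R$ is bounded by
$$Ce^{C|s|}\Big(2^{-k}+\int_1^2(r-1)^{-1/4}r^{-k-1}dr\Big)=O\big(e^{C|s|}n^{-3/4}\big).$$

The coefficient of $x^k$ in $(1-x)^{-1\pm is}$ is $\Gamma(k+1\mp is)/\big(k!\,\Gamma(1\mp is)\big)$. Stirling's formula now gives
$$M_k(s)=\sum_\pm c_\pm\,e^{\pm ik\varphi}\,\frac{n^{\mp is}}{\Gamma(1\mp is)}+O\big(e^{C|s|}n^{-3/4}\big).$$
The error is holomorphic in $s$. By Cauchy's estimate, its derivative satisfies the same bound for real $|s|\le\frac12\log n$.

For real $s$, multiply by $\sqrt\omega=|\Gamma(1+is)|\,e^{(\varphi-\pi/2)s}$, which is bounded together with its derivative. Since $1-e^{-2i\varphi}=2\sin\varphi\,e^{i(\pi/2-\varphi)}$, the two main terms add up to the stated sine. It remains to choose $\varepsilon\le\min\{\frac12,\frac1{4C}\}$. ∎
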